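# A short proof of the Brézin–Zee formula for one random matrix, and the sine kernel for two coupled matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the large $N$ formula for the polynomials orthogonal with respect to $e^{-NV}$, proposed by Brézin and Zee and derived by Eynard with a saddle point argument. The potential $V$ is any real polynomial of even degree and positive leading coefficient whose equilibrium measure is supported on one interval. The formula holds locally uniformly where the density is positive, with error $o(1)$ in general and $O(1/N)$ for non-critical potentials. The universality of the two-point function follows, both at short distance and, after smoothing, at long distance. We also treat the two-matrix model with polynomial potentials of even degree and positive leading coefficient, the second of degree at least four. Along any sequence for which the mean density of the first matrix converges, we obtain the sine kernel at all but finitely many points where the limiting density is positive. Eynard's explicit two-matrix wave functions are not derived here.

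---

The density of levels of a large random matrix depends on every detail of its probability law, while the correlations between levels hardly depend on it at all. Brézin and Zee [2] explained this for the weight $e^{-N\operatorname{tr}V(M)}$ by an ansatz for the orthogonal polynomials of degree close to $N$. The central result of Eynard's paper [1] is that this ansatz holds, with an explicit phase, for every one-cut polynomial potential, whether even or not. Both universal regimes of the two-point function follow from it. The derivation in [1] takes the topological expansion for granted and continues it onto the cut, so it is not a mathematical proof.

Proofs came from the Riemann–Hilbert method [3, 4]. In [4] one transforms a matrix boundary problem, builds Airy solutions at the edges, and inverts a singular integral operator. Critical potentials need a further existence theory for local solutions. A second route uses sharp weighted approximation and Bernstein–Szegő polynomials. It gives asymptotics off the support and in the mean ([5], recently extended in [6]), and pointwise asymptotics after more work [7]. The sine kernel alone can also be reached without the polynomial asymptotics [8].

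Here we prove the formula with one-variable complex analysis, starting from the standard description of the equilibrium measure. There are three steps: a rough bound, one contour integral, and a reflection across the cut. No special function, operator inversion or approximation theorem is used. Edges and critical points are treated together, and no local solution is built near them.

Several ingredients are borrowed. Reducing mean convergence to the leading coefficient is Szegő's argument [9], and polynomials with zeros at quantiles are standard [5]. The jump relation we use is one row of the problem of Fokas, Its and Kitaev [10], in the scalar spirit of Nuttall [11]. Moving its oscillating term off the axis is the idea of Deift and Zhou used in [4]. The closest work is Piorkowski's [12], which replaces local solutions by an a priori bound, for a fixed weight on $[-1,1]$. That bound must beat a specific power of $N$. We use test functions vanishing at the bad points, so that any power of $N$ is enough, and we obtain pointwise convergence from a normal family.

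Eynard also extends the short distance universality to two coupled matrices. This has been proved when one potential is quartic and both are even [13], and for small coupling [14]. We know of no proof for general potentials. Section 2 gives one, outside a finite set of points. It is independent of Section 1.

## 1. The one-matrix model

Let $M$ be an $N\times N$ Hermitian matrix with law proportional to $e^{-N\operatorname{tr}V(M)}$, where $V$ is a real polynomial of even degree and positive leading coefficient. Let $P_n=\gamma_n\lambda^n+\cdots$, with $\gamma_n>0$, be orthonormal for $e^{-NV}d\lambda$, and put $\psi_n=P_ne^{-NV/2}$. The eigenvalues form a determinantal process with kernel $N\kappa$, where

$$\kappa(\lambda,\mu)=\frac{\gamma_{N-1}}{N\gamma_N}\,\frac{\psi_N(\lambda)\psi_{N-1}(\mu)-\psi_{N-1}(\lambda)\psi_N(\mu)}{\lambda-\mu}.\tag{1.1}$$

The connected two-point function is $\mathcal O_2=-\kappa^2$ for $\lambda\ne\mu$.

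As in [1], we assume that the equilibrium measure $\rho(s)\,ds$ is supported on one interval $[a,b]$. Put $g(z)=\int\log(z-s)\rho(s)\,ds$ and $r(z)=\sqrt{(z-a)(z-b)}\sim z$. We use the following standard facts [15]. There is a polynomial $h$ such that

$$V'-2g'=hr,\qquad \rho(s)=\frac{h(s)}{2\pi}\sqrt{(s-a)(b-s)}.\tag{1.2}$$

The function $V-2\operatorname{Re}g$ is constant on $[a,b]$, and is at least that constant on the rest of $\mathbb R$. We call $V$ *non-critical* if this inequality is strict outside $[a,b]$ and $h$ has no zero on $[a,b]$. The *bulk* is the set where $\rho>0$. For $\lambda\in[a,b]$ write

$$\lambda=\frac{a+b}2+\frac{b-a}2\cos\varphi\quad(0\le\varphi\le\pi),\qquad \theta(\lambda)=\pi\int_\lambda^b\rho(s)\,ds .$$

**Theorem 1.** *Assume that the support is one interval, and let $n=N+k$ with $k\in\mathbb Z$ fixed. As $N\to\infty$, uniformly on compact subsets of the bulk,*

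$$\psi_n(\lambda)=\sqrt{\frac2\pi}\;\frac{\cos\Theta(\lambda)+o(1)}{[(\lambda-a)(b-\lambda)]^{1/4}},\qquad \Theta=N\theta+\Big(k+\frac12\Big)\varphi-\frac\pi4 .\tag{1.3}$$

*If $V$ is non-critical, the error is $O(1/N)$.*

This is the final formula of §1.1 of [1], where $\zeta=\theta-\pi$. The constant phase left open there is $N\pi-\pi/4$. We measure $\varphi$ from $b$, as in [2]. With the opposite orientation, which is the one printed in [1], the terms in $\varphi$ must change sign.

We prove (1.3) in §§1.1–1.4. The refinement to $O(1/N)$ is in Appendix 1.

### 1.1 Orthogonal polynomials and their Cauchy transforms

After an affine change of variable and the addition of a constant to $V$, we have $[a,b]=[-2,2]$ and $V=2\operatorname{Re}g$ there. We write $\psi=\psi_n$. Constants $C,c$ do not depend on $N$, and the subscripts $\pm$ denote boundary values from above and below.

Let $z=x+1/x$ with $|x|>1$, so that $r=x-1/x$ and $x_\pm=e^{\pm i\varphi}$. The function $E=e^{g-V/2}$ is analytic off $[-2,2]$, and $E_\pm=e^{\pm i\theta}$. On the rest of the real line it is real and $|E|\le1$, with equality only at zeros of $h$.

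On $[-2,2]$ the function $\rho^2$ is a polynomial $R$. There is therefore an $\varepsilon>0$ such that

$$\log|E(s+iy)|\ge y\rho(s)\qquad\text{for } s\in[-2,2],\quad 0\le y\le\varepsilon\rho(s)^2.\tag{1.4}$$

Indeed, in this range $|R(s+iy)-R(s)|\le R(s)/2$, and (1.2) gives $\partial_y\log|E|=\pi\operatorname{Re}\sqrt{R(s+iy)}\ge\rho(s)$.

Define

$$\Phi=\frac{E^Nx^k}{\sqrt{2\pi(1-x^{-2})}},\qquad \sigma=iE^{-2N}x^{-2k-1}.$$

Then $\sigma\Phi^2=i/(2\pi r)$, and on $(-2,2)$

$$\Phi_\pm=\frac{e^{\pm i\Theta}}{\sqrt{2\pi}\,(4-\lambda^2)^{1/4}},\qquad \sigma_+\Phi_+=\Phi_-,\qquad |\Phi_\pm|^2\,|d\lambda|=\frac{|d\varphi|}{2\pi}.$$

The main term of (1.3) is $\phi=\Phi_++\Phi_-$, which we extend by zero outside $(-2,2)$. Since $\theta$ is monotone with finitely many critical points, the Riemann–Lebesgue lemma applies to $e^{\pm2iN\theta}$. In particular $\|\phi\|\to1$, where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

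Next consider

$$\chi(z)=\frac{e^{NV(z)/2}}{2\pi i}\int_{\mathbb R}\frac{P_n(s)e^{-NV(s)}}{s-z}\,ds .$$

On $\mathbb R$ we have $\psi=\chi_+-\chi_-=2\operatorname{Re}\chi_+$. If $\Pi$ is a polynomial of degree at most $n$, then $P_n$ is orthogonal to $(\Pi(s)-\Pi(z))/(s-z)$, and so

$$\Pi(z)e^{-NV(z)/2}\chi(z)=\frac1{2\pi i}\int_{\mathbb R}\frac{\Pi(s)e^{-NV(s)/2}\psi(s)}{s-z}\,ds.\tag{1.5}$$

We shall show that the two ratios

$$u=\psi/\Phi,\qquad v=\chi/(\sigma\Phi)\quad(\operatorname{Im}z>0)$$

tend to $1$. By (1.5) with $\Pi=P_n$, and by the relation $\psi=2\operatorname{Re}\chi_+$,

$$u(z)v(z)=r(z)\int_{\mathbb R}\frac{\psi(s)^2}{z-s}\,ds,\qquad \overline{v_+}=u_+-\sigma_+v_+\ \text{ on }(-2,2).\tag{1.6}$$

As a function of $x$, $u$ is analytic for $|x|>1$, including infinity, and continuous for $|x|\ge1$. Its value at infinity is $t=\sqrt{2\pi}\,\gamma_n>0$. Averaging $u$ and $|u|^2$ over the unit circle gives

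$$t=\int\psi\phi,\qquad \frac1{2\pi}\int_{-\pi}^{\pi}|u|^2d\varphi=2\int_{-2}^2\psi^2\le2 .\tag{1.7}$$

Hence

$$\|\psi-\phi\|^2=2-2t+o(1).\tag{1.8}$$

### 1.2 A rough bound

**Lemma 1.** *For $z$ in a bounded subset of the upper half-plane, $|\chi(z)E(z)^N|\le C(N/\operatorname{Im}z)^{C}$.*

*Proof.* Let $\Pi=\prod_{j=1}^n(z-s_j)$, where $\int_{-2}^{s_j}\rho=j/n$. The function $\nu(s)=\#\{j:s_j\le s\}-N\int_{-2}^s\rho$ is bounded by $|k|+1$. Integration by parts gives

$$\log|\Pi e^{-Ng}|=k\log|z-2|+\operatorname{Re}\int_{-2}^2\frac{\nu(s)}{z-s}\,ds .$$

Thus, throughout the upper half-plane,

$$|\Pi e^{-Ng}|^{\pm1}\le(2+|z|+1/\operatorname{Im}z)^C.$$

For real $s$ we have $|\Pi(s)|\le|\Pi(s+i/N)|$. Since $g'$ is bounded, it follows that

$$|\Pi(s)|e^{-NV(s)/2}\le CN^C(1+|s|)^C|E(s)|^N.$$

So $\|\Pi e^{-NV/2}\|\le CN^C$. Apply the Cauchy–Schwarz inequality in (1.5), and divide by $|\Pi e^{-Ng}|$. ∎

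### 1.3 Convergence in the mean

**Lemma 2.** *We have $t\to1$ and $\|\psi-\phi\|\to0$.*

*Proof.* By (1.8) it is enough to show that $\limsup 1/t\le1$.

Let $Z$ be the finite set of points $e$ on the unit circle with $\rho(e+1/e)=0$. Fix a real polynomial $q$ with $q(0)=1$ that vanishes to order at least $2L$ at each point of $Z$. The integer $L$ will depend only on $V$ and $k$.

By (1.6), $\chi\Phi\,q(1/x)\sim-1/(2\pi itz)$ at infinity. Cauchy's theorem on large upper half-discs gives

$$\frac1t=\int_{\mathbb R}2\operatorname{Re}\big[\chi_+\Phi_+\,q(1/x_+)\big]\,ds .$$

Put $\phi_q=2\operatorname{Re}[\Phi_+q(1/x_+)]$ on $(-2,2)$, and $\phi_q=\Phi\,q(1/x)$ on the rest of $\mathbb R$, where this function is real. Using $\psi=2\operatorname{Re}\chi_+$, we can rewrite the identity as

$$\frac1t=\int_{\mathbb R}\psi\phi_q-2\operatorname{Re}J,\qquad J=\int_{-2}^2\big[\chi\,\sigma\Phi\,q(x)\big]_+\,ds.\tag{1.9}$$

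The integrand of $J$ is analytic in the upper half-plane, with integrable singularities at $\pm2$. Move the contour to the curve $z=s+i\varepsilon\rho(s)^2$. Let $s_e=e+1/e$ run over the zeros of $\rho$ in $[-2,2]$. Since $(x-e)(x-\bar e)=x(z-s_e)$, on this curve

$$|q(x)|\le C\prod|s-s_e|^L\le C\rho(s)^{2L/\deg R}.$$

Together with Lemma 1 and (1.4), this bounds the integrand by

$$CN^{C_0}\rho^{\,2L/\deg R-C_0}\,e^{-2\varepsilon N\rho^3},$$

where $C_0$ does not depend on $q$. For $p>0$, the supremum of $\rho^pe^{-2\varepsilon N\rho^3}$ is $O(N^{-p/3})$. So $J\to0$ as soon as $2L/\deg R>4C_0$.

Now (1.9) gives $1/t\le\|\phi_q\|+o(1)$. Outside $[-2,2]$ we have $\phi_q\to0$ in $L^2$, by dominated convergence. Inside we use the Riemann–Lebesgue lemma. We obtain

$$\limsup\frac1{t^2}\le\frac1{2\pi}\int_{-\pi}^\pi|q(e^{i\varphi})|^2d\varphi.\tag{1.10}$$

Finally take

$$q(w)=\prod_{e\in Z}\Big(1-\frac1m\sum_{j=1}^m(w/e)^j\Big)^{2L}.$$

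These polynomials are admissible. On the unit circle they are bounded independently of $m$, and they tend to $1$ outside $Z$ as $m\to\infty$. The right side of (1.10) therefore tends to $1$. ∎

### 1.4 Pointwise convergence

By Lemma 2, $u_+-1-\sigma_+\to0$ in $L^2(d\varphi)$, while $\sigma_+\to0$ weakly. Poisson's formula shows that $u\to1$ locally uniformly in $|x|>1$. Also $\psi^2$ tends weakly to $1/(\pi\sqrt{4-s^2})$, whose Cauchy transform is $1/r$. By (1.6), $v\to1$ locally uniformly in the upper half-plane. It remains to reach the real axis.

Let $U$ be a small disc centred at a point of the bulk, and let $U^+$ be its upper half. By (1.4), $\sigma$ is bounded on $U^+$. The second identity in (1.6) says that

$$v(\bar z)=\overline{u(z)-\sigma(z)v(z)}\qquad(z\in U^+)\tag{1.11}$$

continues $v$ analytically to $U$. The first identity gives $|uv|\le C/\operatorname{Im}z$. Hence, for $z\in U^+$,

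$$\log^+|v(z)|+\log^+|v(\bar z)|\le C\big(1+|\log\operatorname{Im}z|+\big|\log|u(z)|\big|\big).$$

On each circle $|x|=\text{const}>1$, subharmonicity shows that the mean of $\log|u|$ is at least $\log t$. By (1.7), the mean of $|u|^2$ is at most $2$. Since $|\log|u||\le|u|^2-\log|u|$, the mean of $|\log|u||$ is at most $2-\log t$.

The area integral of $\log^+|v|$ over $U$ is therefore bounded. This function is subharmonic, so $v$ is bounded on compact subsets of $U$, uniformly in $N$. By Vitali's theorem, $v\to1$ locally uniformly in $U$, with all its derivatives. As

$$\psi=2\operatorname{Re}(v\,\Phi_-)\qquad\text{on }U\cap\mathbb R,\tag{1.12}$$

formula (1.3) is proved. ∎

### 1.5 Connected correlation functions

**Corollary.** *Assume that the support is one interval. Uniformly for bounded $\tau$ and for $\mu$ in compact subsets of the bulk,*

$$\kappa(\mu+\tau/N,\mu)\to\frac{\sin\pi\rho(\mu)\tau}{\pi\tau}.$$

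*Let $\varphi,\varphi'$ be the angles of $\lambda,\mu$. In the sense of distributions on $(a,b)^2$ with the diagonal removed,*

$$N^2\mathcal O_2(\lambda,\mu)\to-\frac1{2\pi^2(\lambda-\mu)^2}\,\frac{1-\cos\varphi\cos\varphi'}{\sin\varphi\sin\varphi'}.$$

*Proof.* Lemma 2 gives $\gamma_{N-1}/\gamma_N\to1$. Insert (1.12) for $k=0,-1$ into (1.1). In the bulk,

$$N(\lambda-\mu)\kappa=2\operatorname{Re}\big[X_1e^{iN(\theta(\lambda)-\theta(\mu))}+X_2e^{iN(\theta(\lambda)+\theta(\mu))}\big].$$

The coefficients converge locally uniformly, with their derivatives:

$$X_1\to\frac{i\sin\frac{\varphi+\varphi'}2}{2\pi\sqrt{\sin\varphi\sin\varphi'}},\qquad X_2\to\frac{\sin\frac{\varphi-\varphi'}2}{2\pi\sqrt{\sin\varphi\sin\varphi'}}.$$

The antisymmetry of the numerator in (1.1) makes $\operatorname{Re}X_1$ and $X_2$ vanish on the diagonal. They thus contribute $O(1/N)$ to $\kappa$, and $\operatorname{Im}X_1$ gives the sine kernel.

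By Lemma 2, the same expression with the limiting coefficients approximates $N(\lambda-\mu)\kappa$ in $L^2([-2,2]^2)$. In its square the oscillating terms tend weakly to zero. What remains is $2|X_1|^2+2|X_2|^2$, which gives the second formula. ∎

### 1.6 Conclusions

The formula of [1, 2] and both universal regimes hold for all one-cut polynomial potentials. The zeros of $\rho$ entered only through the set $Z$, and their orders only through the integer $L$.

## 2. The two-matrix model

Now let $M,\tilde M$ be $N\times N$ Hermitian matrices with law proportional to $e^{-N\operatorname{tr}[V(M)+\tilde V(\tilde M)-M\tilde M]}$. Both potentials are real polynomials of even degree and positive leading coefficient. If $\tilde V$ is quadratic, a Gaussian integral leads back to a one-matrix model. So we take $d=\deg\tilde V\ge4$. Put

$$\langle f,\tilde f\rangle=\iint f(s)\tilde f(y)\,e^{-N[V(s)+\tilde V(y)-sy]}\,ds\,dy .$$

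We quote two exact results, valid at finite $N$.

1. There are unique monic polynomials $p_n,\tilde p_n$ of degree $n$ with $\langle p_n,\tilde p_l\rangle=h_n\delta_{nl}$, and $h_n\neq0$. The zeros of $p_n$ are real and simple [16], and they interlace those of $p_{n+1}$ [17, Theorem 2.1].

2. Consider $n\times n$ matrices, with the same factor $N$ in the exponent. Then $p_n(z)=\mathbb E\det(z-M)$, and the eigenvalues of $M$ are determinantal with kernel
$$K_n(\lambda,\mu)=\sum_{l<n}p_l(\lambda)w_l(\mu),\qquad w_l(s)=\frac1{h_l}\int\tilde p_l(y)\,e^{-N[V(s)+\tilde V(y)-sy]}dy .$$
See [18] and [17, §1.1].

**Theorem 2.** *Let $d\ge4$, and let $N\to\infty$ along a sequence for which the mean eigenvalue distribution of $M$ converges weakly. Let $\omega(z)$ be the limit of $N^{-1}\mathbb E\operatorname{tr}(z-M)^{-1}$. There is a finite set $\mathcal E$ outside which $\omega$ has analytic boundary values $\omega_+$, so that the limiting density there is $\rho=-\operatorname{Im}\omega_+/\pi$. Uniformly for bounded $\tau$ and for $\mu$ in compact subsets of $\{\rho>0\}\setminus\mathcal E$,*

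$$\frac1NK_N(\mu+\tau/N,\mu)\to e^{\tau\operatorname{Re}\omega_+(\mu)}\,\frac{\sin\pi\rho(\mu)\tau}{\pi\tau}.\tag{2.1}$$

The exponential cancels in every correlation function. After conjugation by $e^{-NV}$, (2.1) is the short distance formula for the kernel $H$ in §2.4 of [1]. No assumption on the number of cuts is made. By Appendix 2, convergent subsequences always exist, and their limits have compact support.

We use the pair of dual differential systems of Bertola, Eynard and Harnad [19], which we rederive. We show that their coefficients are bounded. A local WKB argument, of the kind used for one matrix in [3], then gives the result.

### 2.1 Biorthogonal polynomials

Integration by parts gives

$$\langle(V'-N^{-1}\partial)f,\tilde f\rangle=\langle f,y\tilde f\rangle,\qquad \langle sf,\tilde f\rangle=\langle f,(\tilde V'-N^{-1}\partial)\tilde f\rangle.\tag{2.2}$$

Define matrices $Q,B,Y$ by $sp_n=\sum Q_{nl}p_l$, $N^{-1}p_n'=\sum B_{nl}p_l$ and $Y=V'(Q)-B$. By (2.2), $Y_{nl}h_l=\langle p_n,y\tilde p_l\rangle$, so $Y_{nl}=0$ for $l<n-1$. Moreover

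$$V'(Q)-Y\ \text{ is strictly lower triangular},\qquad \tilde V'(Y)-Q\ \text{ is strictly upper triangular}.\tag{2.3}$$

All three matrices are therefore banded. The matrix $Q$ has one superdiagonal, equal to $1$, and $d-1$ subdiagonals. With $\beta_n=Y_{n,n-1}$, the entry $Q_{n,n-d+1}$ is a fixed nonzero multiple of $\beta_n\beta_{n-1}\cdots\beta_{n-d+2}$.

**Lemma 3.** *For large $N$ and $N/2\le n\le3N/2$, the entries in row $n$ of $Q,B,Y$ are bounded, and $|\beta_n|\ge c$.*

*Proof.* Appendix 2 shows that for $n\le2N$ the zeros of $p_n$ lie in a fixed interval $[-L,L]$. By interlacing,

$$p_{n-1}/p_n\ \text{ is a convex combination of functions }1/(z-z_j),\qquad z_j\in[-L,L].\tag{2.4}$$

So this ratio and its inverse are bounded on $|z|=3L$. In the identity $z=\sum_lQ_{nl}\,p_l/p_n$, each ratio starts with $z^{l-n}$ and has bounded Laurent coefficients. Comparing coefficients bounds $Q_{nn},Q_{n,n-1},\dots$ in turn. This use of interlacing is known [20].

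The $(n,n-1)$ entry of $V'(Q)=Y+B$ reads

$$V'(Q)_{n,n-1}=\beta_n+n/N.\tag{2.5}$$

With (2.3), this bounds $Y$, and hence $B$.

Now let $i\ge n>j$. Since $Y$ has only one subdiagonal, every term of $Q_{ij}=\tilde V'(Y)_{ij}$ contains the factor $\beta_n$. Every term of $V'(Q)_{n,n-1}$ contains such an entry $Q_{ij}$. So (2.5) gives $n/N\le C|\beta_n|$. ∎

The recurrence $sp=Qp$ can thus be solved in both directions with bounded coefficients. For bounded $|l-N|$, it expresses $p_l$ through the column vector $\mathbf p=(p_{N-d+1},\dots,p_N)^T$. Substituting in $N^{-1}p'=Bp$, we get

$$\mathbf p'=ND_N(z)\,\mathbf p,\tag{2.6}$$

where $D_N$ is a real polynomial matrix of bounded degree and bounded coefficients.

### 2.2 Large $N$ limit

It suffices to prove (2.1) along a further subsequence of any given subsequence, provided that $\mathcal E$ does not depend on these choices. So we may assume that all entries $Q_{N+i,N+j}$ and $B_{N+i,N+j}$ converge.

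In this subsection $Q,B,Y$ denote the limits, which are bounded band matrices indexed by $\mathbb Z$. They satisfy (2.3). They commute, because the commutator of $Q$ and $B$ was $1/N$. Also $D_N\to D$, where $D(z)$ is the matrix of $B$ on the $d$-dimensional space $\mathcal S$ of all sequences $f$ with $Qf=zf$.

**Lemma 4.** *For large $|z|$, one eigenvalue of $D(z)$ is bounded. The other $d-1$ are distinct, are of the form $V'(z)+O(|z|^{1/(d-1)})$, and are permuted cyclically as $z$ turns around infinity.*

*Proof.* Let $|z|$ exceed the norm of $Q$ on $\ell^\infty$. Let $\mathcal S_\pm$ be the subspaces of solutions bounded towards $\pm\infty$. Both are invariant under $B$, and they intersect trivially.

They also span $\mathcal S$. Given $f\in\mathcal S$, let $f^+=f\mathbf 1_{n\ge0}$. The sequence $(Q-z)f^+$ has finite support, so it equals $(Q-z)e$ for a bounded sequence $e$. Then $f=(f^+-e)+(f-f^++e)$ is the required decomposition.

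If $f\in\mathcal S_-$ and $f_1=0$, then $(f_n)_{n\le0}$ is a bounded solution of $Qf=zf$ with $Q$ truncated to $n\le0$. This forces $f=0$. Hence $\dim\mathcal S_-\le1$.

Let $Bf=\xi f$ with $f\ne0$. If $f\in\mathcal S_-$, then $\xi$ is bounded, because $B$ is lower triangular. If $f\in\mathcal S_+$, the second part of (2.3) shows in the same way that $\tilde V'(V'(z)-\xi)-z$ is bounded.

So at least $d-1$ eigenvalues satisfy $|V'(z)-\xi|\asymp|z|^{1/(d-1)}$. A Puiseux branch with this growth belongs to a cycle whose length is a multiple of $d-1$. As $d>2$, there is exactly one such cycle, of length $d-1$. The remaining eigenvalue is bounded. ∎

In particular, the eigenvalues $\omega_1,\dots,\omega_d$ of $D(z)$ are distinct except at finitely many $z$.

### 2.3 A Darboux–Christoffel formula for the kernel

For $\operatorname{Im}z>0$ put

$$q_l(z)=\int\frac{w_l(s)}{z-s}\,ds,\qquad F_n(s,z)=1+(s-z)\sum_{l<n}p_l(s)q_l(z).$$

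The kernel is recovered from

$$\operatorname{Im}F_N(\lambda,\mu+i0)=-\pi(\lambda-\mu)K_N(\lambda,\mu).\tag{2.7}$$

**Lemma 5.** *For large $N$, $F_N(s,z)=\mathbf c(z)\mathbf p(s)$, where the row vector $\mathbf c$ satisfies $\mathbf c'=-N\mathbf cD_N$. On bounded subsets of the closed upper half-plane, $|\mathbf c(z)|\,|\mathbf p(z)|\le CN^{2d}$.*

*Proof.* By construction, $F_n/(z-s)$ is orthogonal to all polynomials in $y$ of degree less than $n$. For any $f$, (2.2) gives

$$\langle f,\tilde f\rangle=\Big\langle\frac f{z-s},\,(z-\tilde V'+N^{-1}\partial)\tilde f\Big\rangle.\tag{2.8}$$

So $F_n$ is orthogonal to degrees at most $n-d$, and is a combination of $p_{n-d+1},\dots,p_n$. This defines $\mathbf c$, and $\mathbf c(z)\mathbf p(z)=1$.

Let $G(s)=(\mathbf c'+N\mathbf cD_N)(z)\,\mathbf p(s)$. Then $G(z)=0$, so $G/(z-s)$ is a polynomial of degree less than $N$. By (2.6),

$$\frac G{z-s}=(\partial_s+\partial_z)\frac{F_N}{z-s}+N\mathbf c(z)\frac{D_N(z)-D_N(s)}{z-s}\,\mathbf p(s).$$

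Pair this with a polynomial $\tilde f$ of degree at most $d-2$. The $\partial_z$ term gives zero. By (2.2), the $\partial_s$ term gives

$$-N\Big\langle\frac{V'(z)-V'(s)}{z-s}F_N,\tilde f\Big\rangle.$$

This and the last term involve only entries of $\mathbf p$ multiplied by polynomials of bounded degree. Since $Q$ is banded, both vanish for large $N$.

By (2.8), $G/(z-s)$ is also orthogonal to polynomials of each degree from $d-1$ to $N-1$. Hence $G=0$, which is the differential equation. In particular $\mathbf c$ extends to an entire function.

For the bound, $(p_l(z)-p_l(s))/(z-s)$ is orthogonal to $\tilde p_l$, so

$$\sum_{l<n}p_l(z)q_l(z)=\int\frac{K_n(s,s)}{z-s}\,ds.\tag{2.9}$$

The density $K_n(s,s)$ is nonnegative and has mass $n$. Hence $|p_lq_l|\le CN/\operatorname{Im}z$ for $l\le2N$. Now write

$$F_N=F_{N+d}+(z-s)\sum_{N\le l<N+d}p_l(s)q_l(z).$$

The term $F_{N+d}$ has no component along $\mathbf p$. By Lemma 3, $|\mathbf c|\le C\max_{N\le l<N+d}|q_l|$. By (2.4), $|p_{l-1}/p_l|\le1/\operatorname{Im}z$. This proves the bound for $\operatorname{Im}z\ge1/N$. The two differential equations and Gronwall's inequality extend it to the axis. ∎

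### 2.4 Correlation functions

We now prove Theorem 2. Take $z_0$ with $\operatorname{Im}z_0\ge0$ at which the $\omega_j$ are distinct. We work in a small disc around $z_0$, intersected with the closed upper half-plane.

*Diagonalisation.* There are analytic matrices $T=T_N$, converging to an invertible limit that diagonalises $D$, such that

$$T^{-1}D_NT-N^{-1}T^{-1}T'=\Lambda+O(N^{-2d-2}),$$

where $\Lambda$ is diagonal and $\Lambda_j\to\omega_j$. This is the usual formal reduction [21]. Start with a matrix that diagonalises $D_N$. If the remainder is $N^{-m}R$, replace $T$ by $T(1+N^{-m}S)$, where $[\Lambda,S]=\operatorname{diag}R-R$, and add $N^{-m}\operatorname{diag}R$ to $\Lambda$. The remainder becomes $O(N^{-m-1})$.

Put $a=T^{-1}\mathbf p$ and $b=\mathbf cT$. By (2.6) and Lemma 5,

$$(a_ib_j)'=N(\Lambda_i-\Lambda_j)\,a_ib_j+O(1/N),\qquad a_ib_j=O(N^{2d}),\qquad \sum_ja_jb_j=1 .\tag{2.10}$$

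Integrating backwards along a short segment of fixed length gives the following rule.

> If $\operatorname{Re}[e(\omega_i-\omega_j)]>0$ at a point, for a direction $e$ that stays in the closed upper half-plane, then $a_ib_j=O(1/N)$ near that point.

*The physical eigenvalue.* Off the real axis every direction is available, so $a_ib_j=O(1/N)$ there for $i\ne j$. Consequently $(a_ib_i)(a_jb_j)=O(N^{-2})$. Since the products $a_jb_j$ sum to $1$, one of them is $1+O(1/N)$ and the others are $O(1/N)$. Along a subsequence we may call this index $1$. By (2.10), $a_1b_1=1+O(1/N)$ up to the real axis.

Off the axis, (2.9) now gives

$$N^{-1}\mathbb E\operatorname{tr}(z-M)^{-1}=N^{-1}\partial_sF_N(s,z)\big|_{s=z}=\mathbf cD_N\mathbf p\to\omega_1 .$$

So $\omega=\omega_1$. As $\omega\sim1/z$ at infinity, it is the bounded eigenvalue of Lemma 4.

*The exceptional set.* If $\det(\xi-D(z))$ were reducible, one factor would contain the cycle of Lemma 4, and $\omega$ would be a polynomial. This is impossible. So $\det(\xi-D(z))$ is the minimal polynomial of $\omega$, and it does not depend on the subsequence.

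The real zeros of its discriminant cut $\mathbb R$ into finitely many intervals. On each of them $\omega_+=\omega_1$ is analytic, and $\rho$ is either identically zero or positive. In the second case $\bar\omega_1$ is another eigenvalue, which we call $\omega_2$.

For $j\ge3$ let $\omega_{j'}=\bar\omega_j$, so that $j'\ge3$. Continue $\omega_1+\omega_2-\omega_j-\omega_{j'}$ to infinity in the upper half-plane. By Lemma 4 it behaves like $-V'(z)$. It is therefore a nonzero algebraic function, and $\operatorname{Re}\omega_j=\operatorname{Re}\omega_1$ holds at only finitely many points. Let $\mathcal E$ consist of these points and the real zeros of the discriminant.

*The kernel.* Let $z_0\notin\mathcal E$ be real, with $\rho(z_0)>0$. The rule with $e=\pm1$ shows that $a_1b_j$ and $a_jb_1$ are $O(1/N)$ for $j\ge3$. Since $\operatorname{Re}[i(\omega_1-\omega_2)]=2\pi\rho>0$, the rule with $e=i$ shows that $a_1b_2=O(1/N)$. Thus

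$$b_j/b_1=O(1/N)\quad(j\ge2),\qquad a_j/a_1=O(1/N)\quad(j\ge3).$$

At a real point $\mu$ near $z_0$, the vector $\mathbf p$ is real. The first two rows of $T^{-1}$ are, in the limit, complex conjugate up to a factor. So $|a_2|\le C|a_1|+o(|a|)$, and hence $|a|\le C|a_1|$. We conclude that, at $\mu$,

$$|\mathbf c|\,|\mathbf p|\le C,\qquad \mathbf cD_N=\omega_+\mathbf c+o(|\mathbf c|).$$

By (2.6), $\mathbf p(\mu+\tau/N)=\big(e^{\tau D_N(\mu)}+O(|\tau|/N)\big)\mathbf p(\mu)$. Therefore

$$F_N(\mu+\tau/N,\mu+i0)=e^{\tau\omega_+(\mu)}+o(1)\,|\tau|,$$

uniformly for bounded $\tau$ and for $\mu$ near $z_0$. Taking imaginary parts and using (2.7) gives (2.1). ∎

### 2.5 Conclusions

The short distance correlations of $M$ are those of the one-matrix model, as predicted in [1]. For two matrices our result is narrower than the predictions of [1] in two respects. We have not treated the finitely many points of $\mathcal E$. Nor have we proved the explicit formulas for the biorthogonal wave functions, or the smoothed and mixed correlations that [1] deduces from them.

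## Appendix 1. The error for non-critical potentials

We keep the notation of Section 1 and show that $v=1+O(1/N)$ in the bulk. The jump of $\chi$ is $\psi$, so

$$W_0=\psi\chi'-\psi'\chi,\qquad W_1=\psi'\chi''-\psi''\chi'$$

are entire. Put $\eta=(\log\psi\chi)'$ and

$$\delta=(\log\chi/\psi)'=Nhr-\frac{2k+1}r+(\log v/u)'.$$

Direct calculation gives

$$W_0=\psi\chi\,\delta,\qquad 4W_1/W_0=\eta^2-\delta^2+2(\eta\delta'/\delta-\eta').$$

Suppose that, on a compact set avoiding the zeros of $hr$, the functions $u,v$ tend to $1$ with their derivatives. Then on that set

$$\begin{aligned}A_0&:=-\frac{2\pi iW_0}{Nh}=uv+O(1/N),\\ A_1&:=2k+1-\frac{4W_1/W_0+N^2h^2r^2}{2Nh}=r\,(\log v/u)'+O(1/N).\end{aligned}\tag{A.1}$$

Choose an ellipse $\Gamma$ around $[-2,2]$, with no zero of $h$ on or inside it. Inside $\Gamma$, choose an interval $I$ containing $[-2,2]$ in its interior. Since $V$ is non-critical, $\psi=\Phi u$ is exponentially small in $L^2(\mathbb R\setminus I)$, and also in a complex neighbourhood of each real point outside $I$.

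Define $v^\circ$ by restricting the integral in (1.6) to $I$. Away from $I$, the difference $v-v^\circ$ is exponentially small with its derivatives, locally uniformly up to the real axis. So (A.1) holds on $\Gamma$ with $v^\circ$ in place of $v$, the lower half following by conjugation.

The functions $uv^\circ$ and $r(\log v^\circ/u)'$ are analytic outside $\Gamma$. Their values at infinity are $1+O(e^{-cN})$ and $0$. The function $A_0$ is analytic inside $\Gamma$. It is $1+o(1)$ on $\Gamma$, hence also inside, so $A_1$ is analytic inside as well. Cauchy's formula now gives

$$A_0=1+O(1/N),\qquad A_1=O(1/N)$$

on compact sets inside $\Gamma$.

In the disc $U$ of §1.4, put $v^*(z)=\overline{v(\bar z)}$. By (1.11), $\psi-\chi=\Phi v^*$ on $U^+$. Replacing $\psi$ by $\psi-\chi$ changes neither $W_0$ nor $W_1$. So, after shrinking $U$, (A.1) holds on $U^+$ up to the axis, with $v^*$ in place of $u$. Thus $|v|^2=1+O(1/N)$ on the axis, and $\log(v/v^*)$ is constant on $U^+$ up to $O(1/N)$.

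At a fixed point of $U^+$, the difference $u-v^*=\sigma v$ is exponentially small. Join this point, in the upper half-plane and inside $\Gamma$, to a real point outside $I$. Along the path $(\log v/u)'=O(1/N)$, and at its end $v^\circ/u$ is positive. Hence $\arg v=O(1/N)$ on $U\cap\mathbb R$. By (1.12), the error in (1.3) is $O(1/N)$. ∎

## Appendix 2. A bound on the zeros of the biorthogonal polynomials

Consider $n\times n$ matrices with $n\le2N$. Put $\mathcal H=\operatorname{tr}[V(M)+\tilde V(\tilde M)-M\tilde M]$. For a unit vector $e$, put $S=|Me|^2+|\tilde Me|^2$.

Let $X$ be the vector field $\dot M=ee^*M+Mee^*$, with the same formula for $\tilde M$. Its divergence is $4n$, and $XS\le4S$. Since $d\ge4$,

$$X\mathcal H=2e^*\big[MV'(M)+\tilde M\tilde V'(\tilde M)\big]e-4\operatorname{Re}\,e^*M\tilde Me\ \ge\ c_0S-C .$$

For small $\alpha\ge0$, let $\mathbb E_\alpha$ be the expectation for the weight $e^{-N(\mathcal H-\alpha S)}$. Integration by parts gives

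$$4n=N\,\mathbb E_\alpha X(\mathcal H-\alpha S),$$

so $\mathbb E_\alpha S\le C$. As $\partial_\alpha\log\mathbb Ee^{\alpha NS}=N\mathbb E_\alpha S$, we obtain $\mathbb Ee^{cNS}\le e^{CN}$.

The unit sphere has a $\frac12$-net with at most $5^{2n}$ points, and $\|M\|\le2\max|Me|$ over this net. Hence, with new constants,

$$\mathbb E\,e^{cN\|M\|^2}\le e^{CN}.$$

In particular, the mean eigenvalue distributions are tight and their limits have compact support.

Let $\lambda$ be real with $|\lambda|\ge L\ge1$. We have $\det(1-M/\lambda)\ge4^{-N}$ when $\|M\|\le L/2$, and $|\det(1-M/\lambda)|\le e^{2N\|M\|}$ always. For large $L$, the event $\|M\|>L/2$ contributes at most $e^{(C-cL^2)N}$ to the expectation. So

$$\lambda^{-n}p_n(\lambda)=\mathbb E\det(1-M/\lambda)>0$$

for a fixed large $L$. All zeros of $p_n$, being real, lie in $[-L,L]$. ∎
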